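# Storage Needed to Outrun the Heavy-Ball Method under Process Noise: The Case of Distributed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers distributed linear regression in a server-agent network whose iterated variables are corrupted by additive *process noise* of size $\omega$. Without noise, the conjugate gradient method stores three vectors and solves a $d$-dimensional problem in $d$ iterations, whatever the condition number $\kappa$. We show that no method built from a few stored vectors can keep this property under noise. The result covers every method that keeps $r$ vectors and updates them by linear combinations and gradient evaluations, even if its coefficients are chosen with knowledge of the solution and of all past noise.

For a geometric spectrum and small $\omega$, we locate the threshold up to logarithmic factors. If $r\ln(1/\omega)\le c_\theta\, d/\ln\kappa$, every such method needs $\kappa^{1/2-\theta}$ iterations. If $r\ln(1/\omega)\ge C d\ln(d\kappa)$, then $O(d/r)$ iterations suffice. For noise polynomially small in $\kappa$, the lower bound reaches the heavy-ball rate, with its leading constant, in dimension $r\cdot\mathrm{polylog}(\kappa)$. The classical form of that bound requires the dimension to exceed the number of iterations.

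## 1 INTRODUCTION

This paper asks how much a distributed regression algorithm must store in order to converge quickly when its computations are noisy. The setting is the server-agent network studied by Chakrabarti, Gupta and Chopra [1]. Each of $m$ agents holds data $A^i\in\mathbb R^{n_i\times d}$ and $b^i\in\mathbb R^{n_i}$, and the server seeks
$$x^*=\arg\min_{x\in\mathbb R^d}\ \sum_{i=1}^m \tfrac12\|A^ix-b^i\|^2 .\tag{1}$$
Let $A$ and $b$ be the stacked data, let $H=A^TA$, and let $\kappa$ be the condition number of $H$. By adding the agents' replies, the server obtains gradients $Hx-A^Tb$ or products $Hx$. *Process noise* is an additive error, such as rounding, in the variables carried from one iteration to the next.

The standard algorithms for (1) fall into three groups.

- The heavy-ball method [2] stores two vectors and tolerates small noise. It reduces the error by the factor $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per iteration.
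- The conjugate gradient (CG) method [3] and limited-memory BFGS with exact line search [4] also store few vectors. In exact arithmetic they stop within $d$ iterations, which can be far fewer than $\sqrt\kappa$.
- BFGS and the iteratively pre-conditioned gradient-descent (IPG) method maintain a $d\times d$ matrix.

The authors of [1] analysed IPG under process noise and found experimentally that it withstands rounding better than its competitors. This raises the question of whether the large state is necessary. Could some method with a small state remain much faster than the heavy-ball method under noise?

Earlier results do not settle this. The $\sqrt\kappa$ lower bounds of Nemirovsky and Yudin [5] and Nesterov [6], and their recent randomized versions [7, 8], need the dimension to exceed the number of iterations. Greenbaum's analysis [9], recently sharpened by Chen [10], bounds from above the delay that rounding causes in CG and the Lanczos method. Memory lower bounds such as [12, 13] concern nonsmooth optimization and feasibility problems.

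The closest work is that of Musco, Musco and Sidford [11]. They place $O(\ln\kappa\,\ln(1/\omega))$ eigenvalues on dyadic scales and show that a polynomial approximating $1/\lambda$ on their $\omega$-neighbourhoods has degree $\kappa^{\Omega(1)}$. We borrow the idea of a spectrum that fills every scale. Their bound concerns polynomials, and it does not restrict algorithms that react to the noise, as reorthogonalization does.

### 1.1 Summary of Our Contributions

- **Lower bound.** Section 2.2 shows that a method with $r$ stored vectors and $p$ digits of precision cannot exploit relative eigenvalue gaps well below $1/(rp)$ when it solves to high accuracy. On *every* matrix with such gaps it is held to essentially the heavy-ball rate.
- **Upper bound.** Section 2.3 shows that this trade between storage and precision is the right one, up to logarithmic factors. The construction adapts the block Krylov analysis of Peng and Vempala [14].
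- **Examples.** Section 4 derives iteration bounds that are superpolynomial in $d$. It also exhibits problems on which noisy IPG provably takes fewer iterations than every method in our class with $r\le d/\mathrm{polylog}(\kappa)$.

## 2 ROBUSTNESS OF METHODS WITH LIMITED STORAGE

> **Algorithm 1.** An $r$-vector method under process noise.
>
> 1. The server initializes $X(0)\in\mathbb R^{d\times r}$.
> 2. For $t=0,1,2,\ldots$
>    - The stored matrix is corrupted to $X^o(t)=X(t)+W(t)$. Its first column $x^o(t)$ is the current estimate.
>    - The server picks $B(t),C(t)\in\mathbb R^{r\times r}$ and $h(t)\in\mathbb R^r$, and with the agents' help forms
> $$X(t+1)=X^o(t)B(t)+HX^o(t)C(t)+A^Tb\,h(t)^T.\tag{2}$$

The matrix $X(0)$ may depend on $A$ and on internal randomness, but not on $b$ or the noise. For example, it may contain exact eigenvectors of $H$. The coefficients $B(t),C(t),h(t)$ may be *any* measurable functions of $A$, $b$, $W(0),\dots,W(t)$ and the internal randomness. Scalar computation and scalar storage are therefore free.

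The method has *range* $R\ge1$ if $X(t),B(t),C(t),h(t)$ always have norm at most $R$. A method that would overflow is taken to use zero coefficients from then on. Some bound of this kind is needed, since otherwise additive noise can be made negligible by scaling.

This is the linear-span model of [6] with a limit on storage. It contains gradient descent, momentum methods, CG, limited-memory BFGS, Anderson acceleration and restarted GMRES. It also contains their block, deflated and low-rank pre-conditioned variants.

The model excludes entrywise operations, local solves by the agents, and random directions drawn after initialization. Entrywise modular arithmetic, for instance, can avoid any polynomial dependence on $\kappa$ for integer data [15].

### 2.1 Notation, Assumptions and Prior Results

Norms are Euclidean or spectral unless marked otherwise. We write $\ln^+=\max(\ln,0)$, and $\langle\psi\rangle_I$ for the mean of a function $\psi$ over an interval $I$. The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $v_1,\dots,v_d$. The estimation error is $z^o(t)=x^o(t)-x^*$.

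**Assumption 1.** The matrix $H$ is positive definite and scaled so that $\lambda_1\le1$. Also $r\le d$.

**Assumption 2.** Every column of every $W(t)$ has $l^1$-norm at most $\omega$, where $0<\omega\le1$.

We use one classical fact from potential theory; see [16, Chapter 4].

**Lemma 1.** *Let $E=[a_1,a_2]$ with $0<a_1<a_2$, and let $F$ be a matrix polynomial of degree at most $N$. Then $\ln\|F\|$ has a nonnegative harmonic majorant $U$ on $\mathbb C\setminus E$ with*
$$U(0)=2N\operatorname{artanh}\sqrt{\frac{a_1}{a_2}}+\int_E\frac{\sqrt{a_1a_2}\ \ln^+\|F(\lambda)\|}{\pi\lambda\sqrt{(\lambda-a_1)(a_2-\lambda)}}\,d\lambda .$$

Here $U$ is $N$ times the Green function of $\mathbb C\setminus E$ with pole at infinity, plus the bounded harmonic extension of $\ln^+\|F\|$ from $E$. It dominates the subharmonic function $\ln\|F\|$ by the maximum principle.

### 2.2 A Lower Bound for All Methods with Limited Storage

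The theorem applies to any run of consecutive eigenvalues. In it, $\kappa$ denotes the condition number of that run.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 1 hold, and let the indices $i_0<i_1$ satisfy*
$$\kappa=\lambda_{i_0}/\lambda_{i_1}\ge4,\qquad \lambda_i\le(1+\gamma)\lambda_{i+1}\quad(i_0\le i<i_1).$$
*For a noise level $\omega\in(0,1]$, a range $R\ge1$ and an accuracy $\varepsilon>0$, put*
$$p=\ln\frac{d\kappa R}{\omega},\qquad \ell=\ln\frac1{16\sqrt d\,\varepsilon},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*Suppose that $0<\ell\le p$, that $0<\theta\le1/4$, and that*
$$\gamma\, r\,p^2\le c_0\,\theta^8\,\ell .\tag{3}$$
*Then there are a random solution $x^*$ with $1/2\le\|x^*\|\le1$, and a noise process satisfying Assumption 2, such that the following holds for $b=Ax^*$. Every $r$-vector method of range $R$ satisfies, with probability at least $1-e^{-p}$,*
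$$\|z^o(t)\|>\varepsilon\qquad\text{for all }\ t<T:=\frac{\ell}{(1+\theta\kappa^\theta)\ln(1/\rho)} .\tag{4}$$
*The two distributions do not depend on the method. The noise columns have mean zero and are independent of each other, over time, and of $x^*$.*

The proof is given in Section 3.1. The noise in the theorem satisfies the independence and moment assumptions of [1].

When $\ell$ is comparable to $p$, condition (3) says that $\gamma rp$ is small. A fixed $\theta$ gives $T\ge\ell\kappa^{1/2-\theta}/3$. The choice $\theta=1/\ln\kappa$ gives, as $\kappa\to\infty$,
$$T=(1-o(1))\,\frac{\sqrt\kappa}{2}\,\ln\frac1{16\sqrt d\,\varepsilon}.$$
When $\ln(1/\varepsilon)\gg\ln d$, this is the number of iterations that contraction by $\rho$ requires, including the constant.

The noise we use is intermittent: it disturbs small eigenvalues less often than large ones. Some such choice is forced by the freedom allowed in the coefficients. Under isotropic noise in every iteration, a rule that knows $x^*$ could use the noise vectors themselves as search directions.

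### 2.3 Fast Convergence above the Threshold

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, with $r\ge3$ and $\|x^*\|\le1$. Suppose that $\lambda_d\ge\Delta$ and $\lambda_i-\lambda_{i+1}\ge\Delta$ for all $i<d$, where $\Delta>0$, and that*
$$r\ln(1/\omega)\ge C_0\,d\ln(1/\Delta).\tag{5}$$
*Then some $r$-vector method of range $1/\omega$ reaches $\|z^o(t)\|\le\omega^{1/4}$ within $27d/r$ iterations, with probability at least $1-1/d$. The method starts from Gaussian vectors, uses $O(d)$ products with $H$, and computes its coefficients from inner products of stored vectors.*

The proof is given in Section 3.2. Section 4 can be read without the proofs.

## 3 PROOFS OF THEOREMS 1 AND 2

### 3.1 Proof of Theorem 1

Along each eigenvector, (2) is a linear system, and all these systems share the same coefficients. Over a time window of suitable length, the coefficients act on a band of eigenvalues through only about $rp$ parameters. The noise in that band has about $1/\gamma$ independent components, so it cannot be cancelled. The method must therefore keep nearly the whole band stable, and this forces the heavy-ball rate. The argument is similar in spirit to the data-rate theorem of control theory [17].

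We begin with two lemmas. For $0<a\le1/4$, let $G(a)=2\operatorname{artanh}\sqrt a$. Then $2\sqrt a\le G(a)\le2.2\sqrt a$ and $G(1/\kappa)=\ln(1/\rho)$.

**Lemma 2.** *Let $F$ be a matrix polynomial of degree at most $N$, let $a,\delta\in(0,1/4]$, and put*
$$\Phi=(1+3\delta)\,N\,G(a)+\frac{3\sqrt a}{\delta}\int_a^1\ln^+\|F(\lambda)\|\,\lambda^{-3/2}\,d\lambda .$$
*Then $\ln\|F(0)\|\le\Phi$, and $\ln\|F(\zeta)\|\le3\Phi$ for complex $|\zeta|\le a/2$.*

*Proof.* Apply Lemma 1 with $a_1\in[a,(1+\delta)a]$ and $a_2\in[1-\delta,1]$. Harnack's inequality on the disc $|\zeta|<a$ gives $U(\zeta)\le3U(0)$ for $|\zeta|\le a/2$. It therefore suffices to show that the mean of $U(0)$, over independent uniform $a_1$ and $a_2$, is at most $\Phi$.

We have $\sqrt{a_1/a_2}\le(1+1.2\delta)\sqrt a\le0.65$. The derivative of $\operatorname{artanh}$ is below $2$ on $[0,0.65]$. Hence the first term of $U(0)$ is at most $(1+3\delta)NG(a)$.

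For the second term, fix $\lambda\in[a,1]$. The mean of $(a_2-\lambda)^{-1/2}\mathbf 1_{a_2>\lambda}$ is at most $2/\sqrt\delta$. The mean of $(\lambda-a_1)^{-1/2}\mathbf 1_{a_1<\lambda}$ is at most $3/\sqrt{\delta\lambda}$. Indeed, for $\lambda\le2a$ it is at most $2/\sqrt{\delta a}$, and for $\lambda>2a$ we have $\lambda-a_1\ge3\lambda/8$. Since $\sqrt{a_1a_2}\le\sqrt{5a/4}$, the averaged kernel is at most $3\sqrt a\,\lambda^{-3/2}/\delta$. ∎

For a set $S$ of coordinates, $\xi_S$ denotes the restriction of a vector $\xi$ to $S$.

**Lemma 3.** *Divide $I=[a/4,a]$ into $n$ equal cells, and let $\mu_i$ be a point of the $i$-th cell. Let $D\ge3$ be an integer with $r+1\le e^D$, let $0<\eta\le1$, and let $\beta\ge e^{-D}$. Let $y_1,\dots,y_n$ be independent random row vectors in $\mathbb R^{r+1}$ with $\|y_i\|\le\beta e^D$ and*
$$\Pr(|y_i\xi|\le u)\le\frac{u}{\eta\|\xi_S\|}\qquad\text{for all }\xi\in\mathbb R^{r+1},\ u>0.\tag{6}$$
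*Then the following holds with probability at least $1-e^{-D}$. Every polynomial $f$ with coefficients in $\mathbb R^{r+1}$ such that*
$$\|f(\zeta)\|\le e^D\ \text{ for }|\zeta|\le2a,\qquad |y_if(\mu_i)|\le\beta\ \text{ for all }i,$$
*satisfies*
$$\Big\langle\ln^+\frac{\eta\|f_S\|}{4\beta}\Big\rangle_I\le\frac{60\,rD^2}{n}.$$

*Proof.* Write $f(\zeta)=\sum_j f_j(\zeta/a)^j$. Cauchy's estimate gives $\|f_j\|\le e^D2^{-j}$. Drop the terms with $j\ge4D$, and round the remaining entries toward zero to multiples of $e^{-3D}$. The resulting polynomial $g$ satisfies, on $I$,
$$\|f-g\|\le2e^D16^{-D}+4D\sqrt{r+1}\,e^{-3D}\le e^{-D}.$$
It belongs to a fixed set of at most $(e^{5D})^{4D(r+1)}\le e^{40rD^2}$ polynomials. Moreover $|y_ig(\mu_i)|\le2\beta$ for all $i$.

For a fixed $g$ in this set, let $\psi_g=\ln^+(\eta\|g_S\|/(2\beta))$. By (6) and independence,
$$\Pr\big(|y_ig(\mu_i)|\le2\beta\ \text{for all }i\big)\le\exp\Big(-\sum_i\psi_g(\mu_i)\Big).$$
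Take a union bound. Outside an event of probability $e^{-rD^2}\le e^{-D}$, every $g$ in the set that meets these $n$ constraints has $\sum_i\psi_g(\mu_i)\le41rD^2$.

For the $g$ obtained from $f$, we have $0\le\psi_g\le2D$ on $I$. The polynomial $\|g_S\|^2$ has degree below $8D$, so $\psi_g$ has at most $8D$ monotone pieces. Its total variation on $I$ is thus at most $16D^2$. Comparing the mean on each cell with the sampled value gives
$$\langle\psi_g\rangle_I\le\frac{41rD^2+16D^2}{n}.$$
Finally, $\eta\|f_S\|/(4\beta)\le\eta\|g_S\|/(4\beta)+1/4\le e^{\psi_g}$ on $I$. ∎

**Step 1: the instance.** Absorb the factor $\lambda_{i_0}\le1$ into $C(t)$ and $h(t)$. We may then assume that $\lambda_{i_0}=1$ and $\lambda_{i_1}=1/\kappa$. Eigenvalues outside $[1/\kappa,1]$ play no role. Note that $e^p\ge4dR\ge8R$. Put
$$k=\lceil6000\,p/\theta^3\rceil,\qquad D=50k,\qquad n=\lfloor3/(4\gamma)\rfloor,\qquad \chi=60rD^2/n .$$
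If $c_0$ is small enough, (3) gives $n\ge1/(2\gamma)$ and
$$\chi\le\theta^2\ell/2000\le p.\tag{7}$$

Let $J=\lfloor\log_4\kappa\rfloor$. Define bands and window lengths by
$$I_j=[4^{-j},4^{1-j}],\qquad \tau_j=k\,2^{\lfloor(1-2\theta)j\rfloor}\qquad(1\le j\le J),$$
together with $I_{J+1}=[1/\kappa,4/\kappa]$ and $\tau_{J+1}=\tau_J$. The bands cover $[1/\kappa,1]$, and for $\psi\ge0$,
$$\int_{I_j}\psi(\lambda)\,\lambda^{-3/2}d\lambda\le3\cdot2^j\langle\psi\rangle_{I_j}\qquad(1\le j\le J+1).\tag{8}$$
Each $\tau_i$ divides $\tau_j$ for $i\le j$. We will also use
$$\tfrac k2\,2^j4^{-\theta j}<\tau_j\le k\,2^j4^{-\theta j}\quad(j\le J),\qquad\sum_{i\ge0}4^{-\theta i}\le\frac1\theta .\tag{9}$$
In particular,
$$\tau_J>k\kappa^{1/2-\theta}/4\ge p\kappa^{1/2-\theta}/(2\theta)\ge T.$$

Divide each band into $n$ equal cells, open on the left. A cell with left endpoint $y$ has length at least $\gamma y$, so it contains an eigenvalue. Fix one *sample eigenvalue* in each cell.

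Let the coordinates $x_i^*=v_i^Tx^*$ be independent and uniform on $[1/(2\sqrt d),1/\sqrt d]$. The noise is defined through its rows $v_i^TW(t)$. If $\lambda_i\in(4^{-j},4^{1-j}]$ for some $1\le j\le J$, and $\tau_j$ divides $t$, the entries of this row are uniform on $[-\omega/d,\omega/d]$. Otherwise the row is zero. All these random variables are independent.

Each column of $W(t)$ has Euclidean norm at most $\omega/\sqrt d$, so Assumption 2 holds. For every $j\le J+1$, the sample eigenvalues of $I_j$ receive noise only at multiples of $\tau_j$.

**Step 2: transfer polynomials.** Put $y_i(t)=(v_i^TX^o(t),\,x_i^*)$, so that $\|y_i(t)\|\le3R$. Define
$$M_t(\lambda)=\begin{pmatrix}B(t)+\lambda C(t)&0\\ \lambda h(t)^T&1\end{pmatrix},\qquad P_{s,t}=M_sM_{s+1}\cdots M_{t-1}.$$
The polynomial $P_{s,t}$ has degree at most $t-s$. Its last column is the unit vector $e_{r+1}$, so $\|P_{s,t}\|\ge1$ everywhere. Also $\|M_t\|\le4R\le e^p$ on $[0,1]$.

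Call $(s,t)$ a *$j$-window* if $\tau_j$ divides $s$, $s\le t\le s+\tau_j$, and $t<T$. Suppose that $(s,t)$ is a $j$-window with $t>s$, and that $\lambda_i$ is a sample eigenvalue of $I_j$. Since $v_i^TA^Tb=\lambda_ix_i^*$, the recursion (2) gives
$$y_i(s)P_{s,t}(\lambda_i)=(v_i^TX(t),\,x_i^*),\qquad\text{and so}\qquad\|y_i(s)P_{s,t}(\lambda_i)\|\le2R.\tag{10}$$

**Step 3: the good event.** We apply Lemma 3 in two ways, always at the sample eigenvalues.

*(A)* Fix $j\le J$ and a multiple $s<T$ of $\tau_j$. Condition on $x^*$, the internal randomness, and the noise before time $s$. Then $X(s)$ is fixed and the rows $y_i(s)$ are independent. We claim that (6) holds with $S$ the set of all coordinates and $\eta=e^{-2p}\le\omega/(16Rd^2)$. Write $\xi=(\xi',\xi'')$ with $\xi'\in\mathbb R^r$.

- Suppose $\|\xi'\|\le\|\xi\|/(16R\sqrt d)$. Since $\|v_i^TX^o(s)\|\le2R$ and $x_i^*\ge1/(2\sqrt d)$, we have $|y_i(s)\xi|\ge\|\xi\|/(4\sqrt d)$. So either the left side of (6) is zero or its right side is at least one.
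- Otherwise some entry of $\xi'$ has modulus at least $\|\xi\|/(16Rd)$. The corresponding uniform noise entry gives (6).

Apply Lemma 3 on $I_j$ with $\beta=2R$.

*(B)* Fix $j\le J+1$ and condition on $X^o(0)$, which is independent of $x^*$. The rows $y_i(0)$ are then independent. They satisfy (6) with $S=\{r+1\}$ and $\eta=1/(4\sqrt d)$. Apply Lemma 3 on $I_j$ with $\beta=\varepsilon$. This is allowed because $\varepsilon\ge e^{-3p}$ and $D\ge4p$.

There are at most $(J+1)(T+2)\le e^{3p}$ applications in all. With probability at least $1-e^{-p}$, all their conclusions hold, and we work on this event from now on. Each conclusion is uniform over $f$, so it applies to polynomials chosen after the noise is seen.

**Step 4: growth of the transfer polynomials.** We claim that for every $j\le J$ and every $j$-window $(s,t)$,
$$\|P_{s,t}(\zeta)\|\le e^{D-1}\quad\text{for }|\zeta|\le2\cdot4^{1-j},\tag{11}$$
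$$\langle\ln\|P_{s,t}\|\rangle_{I_j}\le5p.\tag{12}$$
Both statements are trivial for $t=s$.

First, (11) implies (12) for the same window. For any real unit vector $\xi$, the polynomial $f=P_{s,t}\xi$ meets the conditions of (A), by (10) and (11). Hence
$$\langle\ln\|P_{s,t}\xi\|\rangle_{I_j}\le\ln(8Re^{2p})+\chi\le4p.$$
Now average over $\xi$ uniform on the unit sphere. For any real matrix $P$ with $r+1$ columns,
$$\mathbb E\ln\|P\xi\|\ge\ln\|P\|+\mathbb E\ln|\xi_1|\ge\ln\|P\|-1-\tfrac12\ln(r+1)\ge\ln\|P\|-p.$$
The middle inequality follows by writing $\xi$ as a normalized Gaussian vector. This proves (12).

It remains to prove (11). We use induction on $j$, and for $j=1$ also induction on $t$.

*Case $j\le2$.* Here $\tau_1=k$, and $\tau_2=2k$ if $J\ge2$. We have $\langle\ln\|P_{s,t}\|\rangle_{I_1}\le10p$. For $j=1$ this follows from (12) for $(s,t-1)$ and $\|M_{t-1}\|\le e^p$. For $j=2$ it follows by splitting $(s,t)$ into at most two 1-windows.

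Apply Lemma 2 with $a=\delta=1/4$ and $N=2k$. By (8), $\Phi\le3.85k+360p\le4k$. Thus $\|P_{s,t}\|\le e^{12k}$ on $|\zeta|\le1/8$. The maximum principle for $\zeta^{-2k}P_{s,t}(\zeta)$ outside this disc gives
$$\|P_{s,t}(\zeta)\|\le16^{2k}e^{12k}\le e^{D-1}\qquad(|\zeta|\le2).$$

*Case $j\ge3$.* For $i\le j-2$, split $(s,t)$ into at most $\tau_j/\tau_i$ consecutive $i$-windows. By (9) and (12),
$$\langle\ln\|P_{s,t}\|\rangle_{I_i}\le10p\,2^{j-i}4^{-\theta(j-i)}.$$
Apply Lemma 2 with $a=4^{2-j}$, $\delta=1/4$ and $N=k2^j$. The bands $I_1,\dots,I_{j-2}$ cover $[a,1]$. By (8) and (9), the integral in $\Phi$ is at most $30p\,2^j/\theta$. Therefore
$$\Phi\le15.4k+1440p/\theta\le16k.$$
So $\|P_{s,t}\|\le e^{48k}\le e^{D-1}$ on $|\zeta|\le a/2=2\cdot4^{1-j}$. This completes the induction.

**Step 5: conclusion.** Suppose that $\|z^o(t)\|\le\varepsilon$ for some $t<T$. Let $f=P_{0,t}\,(e_1-e_{r+1})$, and let $\varphi$ be its last coordinate. Then $\deg\varphi\le t$. The last row of $P_{0,t}(0)$ is $e_{r+1}^T$, so $\varphi(0)=-1$. We bound $\psi=\ln^+(e^\ell|\varphi|)$ on each band.

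Suppose first that $\tau_j>t$, which includes $j=J$ and $j=J+1$. The sample eigenvalues of $I_j$ receive no noise at times $1,\dots,t$. For these eigenvalues,
$$|y_i(0)f(\lambda_i)|=|v_i^Tz^o(t)|\le\varepsilon .$$
By (11), $\|f\|\le e^D$ on the disc required by Lemma 3. For $j=J+1$ we use (11) with index $J$, since $4/\kappa\le4^{1-J}$. In (B) we have $\eta/(4\beta)=e^\ell$, so
$$\langle\psi\rangle_{I_j}\le\chi.\tag{13}$$

Suppose next that $\tau_j\le t$. Then $(0,t)$ splits into at most $2t/\tau_j$ consecutive $j$-windows. Since $|\varphi|\le\sqrt2\,\|P_{0,t}\|$, inequality (12) gives
$$\langle\psi\rangle_{I_j}\le\ell+\ln\sqrt2+10pt/\tau_j\le12pt/\tau_j.\tag{14}$$

Combining (8), (9), (13) and (14),
$$\int_{1/\kappa}^1\psi(\lambda)\,\lambda^{-3/2}d\lambda\le12\sqrt\kappa\,\chi+\frac{72\,p\,t\,\kappa^\theta}{k\theta}.$$
Apply Lemma 2 to $F=e^\ell\varphi$, with $a=1/\kappa$ and $\delta=\theta/12$. Write $G=\ln(1/\rho)\ge2/\sqrt\kappa$. We obtain
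$$\ell\le\Big(1+\frac\theta4\Big)tG+\frac{432\,\chi}{\theta}+\frac{1296\,p\,\kappa^\theta}{k\theta^2}\,tG .$$
By (7), the middle term is at most $\theta\ell/4$. By the choice of $k$, the last term is at most $\theta\kappa^\theta tG/4$. Thus
$$\Big(1-\frac\theta4\Big)\ell\le\Big(1+\frac{\theta\kappa^\theta}2\Big)tG\le\Big(1-\frac\theta4\Big)(1+\theta\kappa^\theta)\,tG .$$
This says that $t\ge T$, a contradiction. ∎

### 3.2 Proof of Theorem 2

The hypotheses give $3\le d\le1/\Delta$. Put $s=\lfloor(r-1)/2\rfloor$ and $q=\lceil2d/s\rceil$, so that $q\le\min(2d,\,9d/r)$. Let $\Gamma$ be a standard Gaussian $d\times s$ matrix, and let
$$\mathcal K=[\Gamma,\ H\Gamma,\ \dots,\ H^{q-1}\Gamma].$$
Set $\sigma_0=\Delta^{4q+12}$ and $\sigma=\sigma_0^2\Delta^{11}$. We work in the eigenbasis of $H$.

**Step 1: conditioning.** We show that, with probability at least $1-1/d$,
$$\|\mathcal K^Ty\|\ge\sigma\quad\text{for every unit vector }y.\tag{15}$$
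The split into sparse and spread vectors follows [14].

Outside an event of probability $\Delta^6+\Delta^4$, we have $\|\Gamma\|_F\le\Delta^{-4}$ and every row of $\Gamma$ has norm at least $\Delta^5$. In that case $\|\mathcal K\|\le\Delta^{-5}$. Call a coordinate of $y$ *large* if its modulus exceeds $\Delta^{q+12}$.

Suppose that $y$ has fewer than $q$ large coordinates, and let $y_i$ have the largest modulus. Let $\pi(\lambda)=\prod_j(\lambda-\lambda_j)$, where $j$ runs over the other large coordinates. Then $|\pi(\lambda_i)|\ge\Delta^q$ and $|\pi|\le1$ on $[0,1]$. The coefficients of $\pi$ have $l^1$-norm at most $2^q$. Since $|y_i|\ge\Delta$,
$$2^q\|\mathcal K^Ty\|\ge\|\Gamma^T\pi(H)y\|\ge\Delta^{q+6}-\Delta^{q+7}\ge\Delta^{q+7}.$$
This gives (15) for such $y$.

Now fix a unit vector $y$ with at least $q$ large coordinates. By Lagrange interpolation, the Vandermonde matrix of any $q$ eigenvalues has an inverse of norm at most $q(2/\Delta)^q$. Hence the smallest singular value of $[y,Hy,\dots,H^{q-1}y]$ is at least $\sigma_0$. The vector $\mathcal K^Ty$ is therefore Gaussian in dimension $qs\ge2d$, with covariance at least $\sigma_0^2I$. It follows that
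$$\Pr(\|\mathcal K^Ty\|\le2\sigma)\le(2\sigma/\sigma_0)^{2d}.$$
The set of such $y$ contains a $\sigma\Delta^5$-net with at most $(3/(\sigma\Delta^5))^d$ points. A union bound over the net proves (15) on this set, outside a further event of probability $(12\Delta^6)^d$. The three failure probabilities sum to at most $\Delta\le1/d$.

**Step 2: the method.** Below, $C$ denotes absolute constants. By (15), $x^*=\mathcal Ku^*$ for some $u^*$ with $\|u^*\|\le1/\sigma$.

Start from $X(0)=[0,\Gamma,\Gamma]$, padded with a zero column if necessary. For $2q$ iterations, load $A^Tb$ into the first column, keep the first copy of $\Gamma$, and multiply the second copy by $H$. Since $\|H\|\le1$, each stored column is within $(t+1)\omega$ of its noise-free value at time $t$.

Inner products of the stored columns give $\Gamma^TH^j\Gamma$ for $j\le2q$, and $b^TAH^j\Gamma$ for $1\le j\le q$, with entrywise error at most $\Delta^{-C}\omega$. These numbers are the coefficients of the quadratic function
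$$u\mapsto\|H\mathcal Ku-A^Tb\|^2-\|A^Tb\|^2 .$$
The server therefore knows this function to within $\Delta^{-C}\omega/\sigma^2$ on the ball $\|u\|\le1/\sigma$. Let $u=(u_0,\dots,u_{q-1})$ minimize the computed function on that ball. Comparing with $u^*$ and using $\lambda_d\ge\Delta$ gives
$$\|\mathcal Ku-x^*\|\le\Delta^{-C}\sqrt\omega/\sigma .$$

In $q$ further iterations, the server evaluates $\mathcal Ku$ in the first column by Horner's rule. It starts from $x=0$ and sets $x\leftarrow Hx+\Gamma u_j$ for $j=q-1,\dots,0$, using the stored copy of $\Gamma$. Noise adds at most $\Delta^{-C}\omega/\sigma$ to the result.

The final error is at most $\Delta^{-Cq}\sqrt\omega$, and all stored matrices and coefficients have norm at most $\Delta^{-Cq}$. For $C_0$ large enough, (5) gives $\Delta^{-Cq}\le\omega^{-1/4}$. The method takes $3q\le27d/r$ iterations and at most $2qs+q=O(d)$ products with $H$. ∎

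## 4 EXAMPLES

**Geometric spectrum.** Let $\lambda_i=\kappa^{-(i-1)/(d-1)}$ with $\kappa\ge4$, and let $3\le r\le d$. Take
$$\omega\le(d\kappa)^{-16},\qquad R=1/\omega,\qquad\varepsilon=\omega^{1/4}.$$
Then $p\le3\ln(1/\omega)$ and $\ln(1/\omega)/8\le\ell\le p$. We may take $\Delta=1/(d\kappa)$, and $\gamma=4\ln\kappa/d$ once $d\ge1+\ln\kappa$. For an absolute constant $c>0$, the two theorems give the following dichotomy.

| Storage times precision | Iterations to reach error $\varepsilon$ |
|---|---|
| $r\ln(1/\omega)\le c\,\theta^8d/\ln\kappa$ | at least $\kappa^{1/2-\theta}$ for every method, under the noise of Theorem 1 |
| $r\ln(1/\omega)\ge C_0\,d\ln(d\kappa)$ | at most $27d/r$ for the method of Theorem 2, under any admissible noise |

The stored vectors hold about $dr\ln(1/\omega)$ digits. Up to logarithmic factors, the transition thus occurs at $d^2$ digits, the size of a full pre-conditioner.

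For instance, let $\kappa=\exp(d^{0.01})$ and $\omega=\kappa^{-32}$, with $d$ large. Every method with $r\le d^{0.97}$ then needs at least $\exp(d^{0.01}/4)$ iterations, whereas noise-free CG needs at most $d$. For bounded $r$, the choice $\ln\kappa=c'\sqrt d$ with a small constant $c'$ gives $\exp(\Omega(\sqrt d))$ iterations.

**Power-law spectrum.** Let $\lambda_i=i^{-\alpha}$, with $\alpha$ and $\theta$ fixed. Let $\omega$, $1/R$ and $\varepsilon$ be fixed negative powers of $d$, with $\omega\le\varepsilon\le1/d$, and let $r=o(d/\ln d)$. Apply Theorem 1 with $i_0=\lceil Cr\ln d\rceil$, $i_1=d$ and $\gamma=2\alpha/i_0$, for a large constant $C$. Every $r$-vector method needs
$$\Omega\Big(\big(d/(r\ln d)\big)^{\alpha(1/2-\theta)}\Big)$$
iterations. For $r=d^{o(1)}$, the exponent of $d$ is arbitrarily close to the heavy-ball exponent $\alpha/2$. The bound is superlinear in $d$ when $\alpha>2$ and $\theta$ is small.

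**The IPG method.** Let $\lambda_1=1$ and $\lambda_d=1/\kappa$. Run IPG as in [1], with both step sizes equal to one and initial pre-conditioner $K(0)=0$. Its noisy recursions are
$$K(t+1)=K^o(t)-(HK^o(t)-I),\qquad x(t+1)-x^*=(I-K^o(t+1)H)\,z^o(t).$$
Under Assumption 2, unrolling the first recursion gives
$$\|I-K^o(t)H\|\le e^{-t/\kappa}+(t+1)\sqrt d\,\omega .$$
Suppose that $\sqrt d\,\omega\le1/(12\kappa^2)$ and $t\le\kappa$. The right side is then at most $e^{-t/\kappa}(1+1/(2\kappa))$, and so
$$\|z^o(t)\|\le2e^{-t^2/(2\kappa)}\|x(0)-x^*\|+2(t+1)\omega .$$

Take the geometric spectrum with $\omega=\kappa^{-32}$, $\varepsilon=\kappa^{-8}$ and $\ln d=o(\ln\kappa)$. From $x(0)=0$, IPG reaches error $\varepsilon$ in $O(\sqrt{\kappa\ln\kappa})$ iterations. By Theorem 1 with $\theta=1/\ln\kappa$, every method of range $1/\omega$ with $r\le c\,d/\ln^{10}\kappa$ needs $(4-o(1))\sqrt\kappa\ln\kappa$ iterations.

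This comparison counts communication rounds, and each round of IPG uses $d+1$ products with $H$. The method of Theorem 2 gives a separation in the total number of products as well.

## 5 SUMMARY

We have determined, up to logarithmic factors, how much storage a linear-span method needs in order to escape the heavy-ball rate under process noise on a spectrum that fills every scale. It must hold about as many digits as a $d\times d$ pre-conditioner. Below that threshold no choice of coefficients helps, and the $\sqrt\kappa$ lower bound holds already in dimension $r\cdot\mathrm{polylog}(\kappa)$.

Two cases remain open. The first is isotropic noise in every iteration, for methods that observe only inner products. The second is methods that draw new random directions as they run.
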